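# Classifying special interest groups in web graphs by counting leaves

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Cooper's two-colour web graph, blue vertices link only to blue vertices, red vertices link to both colours, and the colours are hidden. We give a short proof of Cooper's classification guarantees, for fixed and known model parameters. Every blue vertex and every red vertex of high degree can be identified, and the limiting proportion of red vertices missed is at most the extinction probability $\lambda$ of a binomial branching process. The original algorithm, as printed, mis-classifies blue vertices of in-degree zero, so we prove the guarantees for a simpler, linear time algorithm. The degree threshold $K\log t$ now holds without the original restriction on the parameters, and the conclusions hold almost surely.

## 1 Introduction

### 1.1 Definition of the problem

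A secret society of web pages can be detected only through its links. Cooper [1] posed the problem of finding its members in the following model.

Fix an integer $m\ge1$ and $0<p<1$, and let $q=1-p$. The initial graph $G(0)$ is a fixed finite directed graph, containing both colours, with all out-degrees equal to $m$. At step $t\ge1$ a new vertex is added. Independently of the past, it is red with probability $p$ and blue otherwise. Given its colour, it sends $m$ edges independently into $G(t-1)$, as follows.

Each edge first chooses a target colour $A\in\{R,B\}$. An edge from a blue vertex always chooses blue. An edge from a red vertex chooses red with probability $p$ and blue with probability $q$. The edge then ends at the $A$-coloured vertex $w$ with probability
$$\frac{d(w,t-1)}{d(A,t-1)}.$$
Here $d(w,t)$ is the degree (in plus out) of $w$ in $G(t)$, and $d(A,t)$ is the sum of the degrees of the $A$-coloured vertices. Parallel edges are counted with multiplicity.

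An algorithm is given $m,p,t$ and the directed graph $G(t)$, without colours or ages. It returns a partition of the vertices into sets $\boldsymbol R$ and $\boldsymbol B$, declared red and blue respectively. Our algorithm, LEAF, has two passes. The first classifies each vertex of high degree by counting its edges from *leaves*, that is, vertices of in-degree zero. The second spreads the colour red backwards along edges.

Let $\eta_R=p/(1+p)$ and $\eta_B=(1+p)/(2+p)$, so that $0<\eta_R<\frac12<\eta_B<\frac23$. Let $\lambda$ be the least non-negative fixed point of $g(x)=(q+px)^m$. Let $d_0=t^\alpha\log t$, where $\alpha>0$ is any constant. This includes the value used in [1], which for a small $\epsilon>0$ is
$$\alpha=\frac{\eta_R^2}{\eta_R+m(1-\eta_B)[(1-\epsilon)^2\eta_B-\eta_R]}.$$

**Theorem 1.** *Fix $m$, $p$ and $G(0)$ as above, and let $K=K(m,p)$ be the constant in (2) below. Almost surely, for all sufficiently large $t$, algorithm* LEAF *assigns the true colour to*

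*(i) every blue vertex,*

*(ii) every red vertex of degree at least $d_0$,*

*(iii) every red vertex of degree at least $K\log t$.*

*Moreover, almost surely,*

*(iv) the proportion of red vertices that are mis-classified has upper limit at most $\lambda$ as $t\to\infty$.*

These are the four conclusions of [1, Theorem 1]. There they are asserted with high probability, and (iii) requires $q>\lambda$. Algorithm LEAF is deterministic and runs in time $O(mt)$.

**Why the algorithm is changed.** Conclusion (i) is false for algorithm CLASSIFY as printed in [1], so some change is unavoidable. To see this, use the notation of that paper, and let $u$ be a leaf and $t$ be large. Steps A1 and A2 do not classify $u$, and $u$ lies in no fan-out but its own. So $u$ is picked in Step A3 with $d=m$, when its out-neighbours, which have larger degree, are already classified. Since $\delta(m)<1$, we have $K(m)=\boldsymbol B$, and Step A4 puts $u$ into $\boldsymbol R$ wherever its edges point. CLASSIFY-II removes nothing from $\boldsymbol R$. Thus every leaf is declared red, and the last vertex is a blue leaf with probability $q$.

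Stopping Step A4 at degree $d_0$ is not covered by the analysis in [1] either. That analysis protects blue vertices born before a time $v_0$. But $d_0$ is the degree scale of a *red* vertex born at $v_0$, and blue degrees grow faster.

**Earlier work.** From [1] we keep the midpoint threshold test, the rule that a vertex pointing to a red vertex is red, and the purple vertices with the recurrence for their total degree.

The closest work on the statistic we use is by Wang and Wang [6]. They recover the communities of all vertices above a logarithmic degree threshold from the degrees of their neighbours. They also show that neighbours of degree one suffice for almost all parameter values. Their model has conditionally independent edges and a positive symmetric affinity matrix, so their theorem does not apply here, and it has no counterpart of (i) or (iv). Hartle and Krapivsky [4] found that about half the neighbours of a hub in a preferential attachment tree are leaves. Hajek and Sankagiri [3] study community recovery when the order of arrival is known. Our exponential estimates are elementary instances of drift analysis, as in Hajek [2].

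**The simplification.** The argument in [1] bounds both tails of the degree of a vertex in terms of its age. It then converts repeatedly between degrees and ages to analyse the fan-outs. Finally it analyses a second test, whose input is the output of the first.

We need none of these steps. The fraction of a vertex's edges that come from leaves drifts towards a constant depending on its colour but not its age. One drift calculation therefore treats both colours and all ages, and gives (ii) and (iii). Part (i) follows once the vertices of $G(0)$ have high degree, and (iv) is a gambler's ruin estimate.

**Conventions and tools.** We write $\mathbf E_n$ for expectation given the coloured process up to step $n$, and $\Delta Z=Z_{n+1}-Z_n$. Since $e^x\le1+x+x^2$ for $|x|\le1$, for any $h>0$ we have
$$|h\Delta Z|\le1\ \text{ and }\ \mathbf E_n\Delta Z\le-h\,\mathbf E_n(\Delta Z)^2\quad\Longrightarrow\quad \mathbf E_ne^{hZ_{n+1}}\le e^{hZ_n}.\tag{1}$$
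Besides basic probability, we use two classical results.

* *Hoeffding's inequality* [5]. If $S$ is a sum of $n$ independent variables with values in $[0,b]$, then $\mathbf{Pr}(|S-\mathbf ES|\ge a)\le2e^{-2a^2/(nb^2)}$ for $a>0$.
* *Lévy's form of the Borel–Cantelli lemma* [7, §12.15]. Let $H_n$ be an event determined by step $n$, with conditional probability $\pi_n$ given the process up to step $n-1$. Almost surely, if $\sum\pi_n=\infty$ then $\sum_{n\le t}1_{H_n}\sim\sum_{n\le t}\pi_n$.

## 2 Algorithm LEAF-I

The first pass classifies the vertices of high degree. Split each $\eta_A$ as $\eta_{RA}+\eta_{BA}$, where
$$\eta_{RR}=\frac p{1+p},\qquad\eta_{BR}=0,\qquad\eta_{RB}=\frac p{2+p},\qquad\eta_{BB}=\frac1{2+p}.$$
The term $\eta_{CA}$ is the contribution of $C$-coloured newcomers to the growth of an $A$-coloured vertex. Put
$$\rho_{CA}=\frac{\eta_{CA}}{\eta_A+m\eta_C},\qquad\rho_A=\rho_{RA}+\rho_{BA}\le1.$$
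Then $\rho_R=1/(m+1)$. Since $\eta_R<\eta_B$,
$$\rho_B>\frac{\eta_{RB}+\eta_{BB}}{\eta_B+m\eta_B}=\frac1{m+1}=\rho_R.$$
We may therefore define positive constants
$$\gamma=\frac{\rho_B-\rho_R}8,\qquad h=\frac{\gamma\eta_R}{24m^3},\qquad K=\frac4{h\gamma}.\tag{2}$$

Call $v$ a *hub* if $d(v,t)\ge K\log t$. Let $\ell(v,t)$, the *leaf degree* of $v$, be the number of edges of $G(t)$ directed from leaves to $v$.

**begin-algorithm-LEAF-I**

Put into $\boldsymbol R$ every hub $v$ with $\ell(v,t)<\frac12(\rho_R+\rho_B)\,d(v,t)$.

Put all other vertices into $\boldsymbol B$.

**end-algorithm-LEAF-I**

### Analysis of Algorithm LEAF-I

Write $\ell=\ell_R+\ell_B$, where $\ell_C$ counts the edges from $C$-coloured leaves. The following lemma is proved in the Appendix.

**Lemma 1.** *Almost surely, for all sufficiently large $t$, all colours $A,C$ and every $A$-coloured vertex $v$ of $G(t)$,*
$$|\ell_C(v,t)-\rho_{CA}\,d(v,t)|<\gamma\,d(v,t)+\gamma K\log t.$$

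For a hub the right side is at most $2\gamma\,d(v,t)$. Summing over $C$ gives
$$\left|\frac{\ell(v,t)}{d(v,t)}-\rho_A\right|<4\gamma=\frac{\rho_B-\rho_R}2.$$
Hence every hub is correctly classified. The second pass does not move hubs, so Theorem 1(iii) follows. So does (ii), as $d_0\ge K\log t$ for large $t$.

## 3 Algorithm LEAF-II

The second pass recovers red vertices of low degree.

**begin-algorithm-LEAF-II**

While some non-hub in $\boldsymbol B$ has an edge directed into $\boldsymbol R$, move it to $\boldsymbol R$.

**end-algorithm-LEAF-II**

This is a single search along reversed edges. Like the first pass, it takes time $O(mt)$. To analyse it, we first check that the oldest vertices are hubs.

**Lemma 2.** *Almost surely, $d(v,t)/\log t\to\infty$ for each fixed vertex $v$.*

**Proof.** Fix a step $s\ge1$ at which $v$ is present. The total degree of $G(n)$ is $O(n)$. So for $n\ge s$, the conditional probability that $v$ receives an edge at step $n+1$ is at least $c\,d(v,n)/n$, for a constant $c>0$. These probabilities have infinite sum, and Lévy's lemma gives
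$$d(v,t)\ge(c-o(1))\sum_{n=s}^{t-1}\frac{d(v,n)}n.$$
In particular $d(v,t)\to\infty$. Substituting this back into the sum gives $d(v,t)/\log t\to\infty$. □

**Proof of Theorem 1(i).** For large $t$, the first pass puts only red vertices into $\boldsymbol R$, and all vertices of $G(0)$ are hubs. A vertex outside $G(0)$ that points to a red vertex is red. So the second pass adds only red vertices to $\boldsymbol R$. □

It remains to count the red vertices left in $\boldsymbol B$. Fix $N$, and define *purple* vertices in order of birth. No vertex of $G(N)$ is purple. A later vertex is purple if it is red and each of its edges ends at a blue or purple vertex. Purple vertices still count as red.

**Lemma 3.** *Suppose $\lambda<\mu<1$. With probability tending to $1$ as $N\to\infty$, the proportion of red vertices of $G(t)$ that are purple has upper limit at most $\mu$ as $t\to\infty$.*

**Proof.** As $\lambda<1$, we have $m\ge2$. So $g$ is strictly convex with fixed points $\lambda$ and $1$, and $\kappa=mp(\mu-g(\mu))$ is positive.

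For $n\ge N$, let $D_n=d(R,n)$, let $Q_n$ be the total degree of the purple vertices, and let $x_n=Q_n/D_n$. An edge from a new red vertex ends at a blue or purple vertex with probability $q+px_n$. So vertex $n+1$ is purple with conditional probability $p\,g(x_n)$, and
$$\mathbf E_n\Delta Q=mp\,g(x_n)+mp^2x_n,\qquad\mathbf E_n\Delta D=mp+mp^2.$$
Let $Z_n=Q_n-\mu D_n$, so that $Z_N=-\mu D_N$ and $|\Delta Z|\le2m$. If $Z_n\le0$, then $x_n\le\mu$, and
$$\mathbf E_n\Delta Z=mp\,(g(x_n)-\mu)+mp^2(x_n-\mu)\le-\kappa.$$

Apply (1) with $b=\kappa/(4m^2)$ in place of $h$. It shows that $e^{bZ_n}$, stopped when $Z_n$ first becomes positive, is a supermartingale. Hence
$$\mathbf{Pr}(Z_n>0\text{ for some }n\ge N)\le\mathbf E\,e^{-b\mu D_N}.$$
This tends to $0$ as $N\to\infty$, since $D_N\to\infty$ almost surely.

If $Z_n$ never becomes positive, each vertex after step $N$ is purple with conditional probability between $pq^m$ and $p\,g(\mu)<p\mu$. By Lévy's lemma there are then, almost surely, at most $(p\mu+o(1))t$ purple vertices. By the strong law of large numbers there are $(p+o(1))t$ red vertices. □

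**Proof of Theorem 1(iv).** Fix $N$. Take $t$ so large that all hubs are correctly classified and all vertices of $G(N)$ are hubs. Then every red vertex that is not purple ends in $\boldsymbol R$, by induction in order of birth. Indeed, either it is a hub, or it was born after step $N$ and points to an older red vertex that is not purple.

Thus, almost surely, for every $N$ the mis-classified red vertices are all purple once $t$ is large. Let $L$ be the upper limit in (iv), which does not depend on $N$. Letting $N\to\infty$ in Lemma 3 gives $\mathbf{Pr}(L\le\mu)=1$ for each $\mu\in(\lambda,1)$. If $\lambda<1$, let $\mu$ decrease to $\lambda$ along a sequence. If $\lambda=1$, there is nothing to prove. □

## 4 Appendix: Distribution of leaf degree

We prove Lemma 1.

The variable $d(A,n)-d(A,0)$ is a sum of $n$ independent variables in $[0,2m]$. Each has mean $\theta_A$, where $\theta_R=mp(1+p)$ and $\theta_B=mq(2+p)$. Call step $n$ *regular* if $|d(A,n)-\theta_An|\le n^{2/3}$ for both colours. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely all but finitely many steps are regular. The $o(1)$ terms below refer to regular $n\to\infty$, and are uniform over vertices and histories.

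In one step, the expected number of new edges from colour $C$ to colour $A$ is $mp^2,\ 0,\ mpq,\ mq$ for $CA=RR,\ BR,\ RB,\ BB$ respectively. In each case this equals $\eta_{CA}\theta_A$. So if $n$ is regular and $w$ has colour $A$, the conditional expected number of edges added at step $n+1$ from colour $C$ to $w$ is
$$\eta_{CA}\theta_A\,\frac{d(w,n)}{d(A,n)}=(\eta_{CA}+o(1))\frac{d(w,n)}n.\tag{3}$$

**Expected change in leaf degree.** Fix a vertex $v$ and a colour $C$. Let $A$ be the colour of $v$, and write $\rho=\rho_{CA}$. Let $X_n=d(v,n)$ and $Y_n=\ell_C(v,n)$, both taken as $0$ before $v$ is born. Note that $0\le Y_n\le X_n$.

We have $\Delta Y=I-J$. Here $I$ counts the new edges from colour $C$ to $v$, as the new vertex is a leaf. The term $J$ counts the edges to $v$ from those $C$-coloured leaves of $G(n)$ that are hit by a new edge. At most $m$ leaves are hit, so
$$0\le I\le\Delta X\le m,\qquad0\le J\le m^2.$$

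Suppose $n$ is regular and $v$ is present in $G(n)$. A $C$-coloured leaf has degree $m$, so by (3) it receives $(m\eta_C+o(1))/n$ new edges on average. The expected number of pairs of new edges it receives is $O(n^{-2})$. It is therefore hit with probability $(m\eta_C+o(1))/n$. Together with (3), this gives
$$\mathbf E_n\Delta X=(\eta_A+o(1))\frac{X_n}n,\quad\ \mathbf E_nI=(\eta_{CA}+o(1))\frac{X_n}n,\quad\ \mathbf E_nJ=(m\eta_C+o(1))\frac{Y_n}n.\tag{4}$$

Let $W_n=Y_n-\rho X_n$. The definition of $\rho$ says that $\eta_{CA}-\rho\eta_A=m\eta_C\rho$. So (4) yields
$$\mathbf E_n\Delta W=-m\eta_C\frac{W_n}n+o(1)\frac{X_n}n.\tag{5}$$
Thus, up to the error term, $W_n$ is pulled towards zero.

**Upper and lower bounds on leaf degree.** Fix a sign $\sigma=\pm1$ and let $Z_n=\sigma W_n-\gamma X_n$. We must show that $Z_t<\gamma K\log t$. At every step, including the birth of $v$,
$$|\Delta Z|\le3\Delta X+J\le4m^2\le1/h.\tag{6}$$

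Suppose $n$ is regular and $Z_n>0$. Then $v$ is present and $\sigma W_n>0$. If $n$ exceeds a constant $N_0$, independent of $v$, then (4) and (5) give
$$\mathbf E_n\Delta Z\le(-\gamma\eta_A+o(1))\frac{X_n}n\le-\frac{\gamma\eta_R}2\cdot\frac{X_n}n,$$
while (4), (6) and $\eta_A,\eta_C<\frac23$ give
$$\mathbf E_n(\Delta Z)^2\le4m^2\,\mathbf E_n(3\Delta X+J)\le12m^3\,\frac{X_n}n.$$
Both bounds carry the same factor $X_n/n$, which is why we never need to estimate $X_n$. By the choice of $h$ in (2), inequality (1) applies, and $\mathbf E_ne^{hZ_{n+1}}\le e^{hZ_n}$.

If instead $Z_n\le0$, then $e^{hZ_{n+1}}\le e$ by (6). So at every regular $n>N_0$,
$$\mathbf E_ne^{hZ_{n+1}}\le e^{hZ_n}+e.\tag{7}$$

Fix $N>N_0$, and let $\mathcal E_t$ be the event that steps $N,\dots,t$ are all regular. These events decrease with $t$. Multiplying (7) by $1_{\mathcal E_n}$, taking expectations and iterating gives
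$$\mathbf E\big(e^{hZ_t}1_{\mathcal E_t}\big)\le\mathbf E\,e^{hZ_N}+et=O(t).$$
This is uniform in $v$, as $Z_N$ is at most the total degree of $G(N)$. Since $h\gamma K=4$, Markov's inequality gives
$$\mathbf{Pr}(\mathcal E_t\text{ and }Z_t\ge\gamma K\log t)=O(t^{-3}).$$

There are $O(t)$ choices of $(v,C,\sigma)$ at time $t$, and $\sum t^{-2}<\infty$. By the Borel–Cantelli lemma, the conclusion of Lemma 1 holds almost surely on the event that all steps from $N$ onwards are regular. Almost surely this event occurs for some $N$, and the lemma follows. □
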